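# A fast discrete orthogonal polynomial transform for arbitrary real nodes and positive weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic algorithm is described that takes $N$ distinct real nodes and $N$ positive weights $w_k$ and computes the associated orthogonal polynomial transform, its inverse, and all the three-term recurrence coefficients. It reaches accuracy $\varepsilon$ in $N\Lambda^{O(1)}$ bit operations, precomputation included. Here the nodes are scaled to the unit interval and are at least $\delta$ apart, errors in the transforms are measured in the weighted 2-norm, and $\Lambda$ is of order $\log(1/(\delta\varepsilon))+\log(2+\max_k|\log w_k|)$. No regularity is assumed, and the weights may vary exponentially. To our knowledge, all earlier finite-precision algorithms of this generality have at least quadratic cost. The algorithm builds a Newton basis adapted to the data by solving constrained equilibrium problems, and orthogonalizes this basis using Cauchy-like matrices. It works with numbers of $O(\Lambda\log N)$ bits. Weighted polynomial least-squares problems of any degree are solved at the same cost.

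*Keywords:* discrete orthogonal polynomials; discrete Legendre transform; Jacobi matrix; Fekete points; bit complexity.

## 1. Introduction

Let $x_0,\ldots,x_{N-1}$ be distinct real nodes and $w_0,\ldots,w_{N-1}$ positive weights, where $N\ge2$. Let $p_0,\dots,p_{N-1}$ be the orthonormal polynomials, with positive leading coefficients, for the inner product $\sum_k w_kf(x_k)g(x_k)$. The discrete orthogonal polynomial transform takes coefficients to values,

$$f_k=\sum_{n=0}^{N-1}c_np_n(x_k),\qquad 0\le k\le N-1,\tag{1.1}$$

and its inverse is

$$c_n=\sum_{k=0}^{N-1}w_kf_kp_n(x_k),\qquad 0\le n\le N-1.\tag{1.2}$$

Once $f_k$ is scaled by $\sqrt{w_k}$, these are products with the orthogonal matrix $Q_{kn}=\sqrt{w_k}\,p_n(x_k)$ and its transpose. At the nodes the polynomials satisfy

$$xp_n=b_{n+1}p_{n+1}+a_np_n+b_np_{n-1},\qquad b_0=b_N=0.\tag{1.3}$$

Our aim is to compute (1.1), (1.2) and the coefficients in (1.3) in nearly linear time and finite precision, from the nodes and weights alone.

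For the Gauss–Legendre rule, (1.1) is the discrete Legendre transform, up to normalization. Hale & Townsend (2016) compute it in $O(N(\log N)^2/\log\log N)$ operations, by a change to the Chebyshev basis followed by Taylor expansions. They stress that adaptive computations need the set-up to be fast as well, and observe that older fast transforms probably concealed a quadratic set-up. For general nodes and weights such a quadratic step has remained. Existing approaches fall into four groups.

1. *Fast methods for special weights.* These cover Jacobi weights (Alpert & Rokhlin, 1991; Townsend et al., 2018; Bremer & Yang, 2018), analytic weights suited to Riemann–Hilbert methods (Townsend et al., 2016; Ballew & Trogdon, 2024), and suitable modifications of a known weight (Gumerov et al., 2024).
2. *Fast methods for a known recurrence.* The algorithms of Driscoll et al. (1997) and Potts et al. (1998) take (1.3) as input. So does that of Tygert (2010), which rests on the eigensolver of Gu & Eisenstat (1995).
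3. *General methods that find the recurrence.* The Stieltjes, Lanczos, Givens and Arnoldi procedures use at least of order $N^2$ operations (de Boor & Golub, 1978; Gragg & Harrod, 1984; Gautschi, 2004; Brubeck et al., 2021).
4. *Exact algebra.* The fast Euclidean algorithm finds (1.3) in $O(N\log^2N)$ exact field operations (Brent et al., 1980). However, it works in the monomial basis, which is exponentially ill-conditioned (Beckermann, 2000), and we know of no subquadratic bound on its bit complexity for this problem.

Conditioning is the main obstacle. The Chebyshev basis suits the Legendre weight, but it is exponentially ill-conditioned for equally spaced nodes, for nodes on two separated intervals, and for weights such as $e^{-Nx^2}$. We replace it by a basis computed from the data.

An affine change of variable leaves $Q$ unchanged. We therefore assume that the nodes lie in $[0,1)$ and are at least $\delta=2^{-L}$ apart, where $L$ is an integer. Note that $N\le 2^L$. For $0<\varepsilon<1/2$ put

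$$\Lambda=L+\log_2(1/\varepsilon)+\log_2\bigl(2+\max_k|\log w_k|\bigr).$$

An *operation* is a comparison or a rounded arithmetic operation on fixed-point binary numbers, on a random-access machine.

**Theorem 1.1.** *There is a deterministic algorithm that receives $L$, $\varepsilon$ and the numbers $x_k$ and $\log w_k$, uses $O(N\Lambda^{10})$ operations on numbers of $O(\Lambda\log N)$ bits, and returns:*

*(a) every $a_n$ $(0\le n<N)$ and every $\log b_n$ $(1\le n<N)$, with absolute error at most $\varepsilon$;*

*(b) a data structure from which $Qc$ and $Q^\top c$ can be computed, for any $c$ with $\|c\|_2\le1$, with 2-norm error at most $\varepsilon$, in $O(N\Lambda^5)$ further such operations.*

*The implied constants are absolute.*

These are forward error bounds, and they include rounding errors. Suppose that the nodes are $N^{-O(1)}$ apart and that $|\log w_k|\le N^{O(1)}$. Then $\Lambda=O(\log(N/\varepsilon))$, and the whole computation takes $N\log^{O(1)}(N/\varepsilon)$ bit operations. The extra factor $\log N$ in the word length is of the kind allowed by the logarithmic stability of Demmel et al. (2007). The theorem is a complexity result: the exponents have not been optimized, and we report no numerical experiments.

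Section 2 shows how to select a well-conditioned interpolation grid from any weighted set of nodes. Section 3 collects what we need about Cauchy-like matrices. Section 4 combines the two to compute the transform, and Section 5 treats the inverse, the recurrence and least squares. Throughout, $\|\cdot\|$ is the 2-norm, $\mathbf 1$ is a vector of ones, and $\preceq$ is the semidefinite order. We write $X$ for the diagonal matrix of the nodes under consideration, and $[X,G]=XG-GX$.

## 2. A well-conditioned interpolation grid

In this section $T$ indexes some $m$ of the nodes. We regard the data as exact numbers of $O(\Lambda)$ bits, and Corollary 2.5 will show that this loses nothing. Exponentials, logarithms and square roots cost $O(P)$ operations at $P$ bits. Dyadic intervals are closed on the left and open on the right.

An ideal grid would be a set of weighted Fekete points, which minimizes a logarithmic energy. We relax this minimization to a convex problem, solve that problem with a preconditioner, and round the solution.

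### 2.1 Computing sums via Taylor expansions

The following is a simple form of multipole summation (Greengard & Rokhlin, 1987).

**Lemma 2.1.** *Let $P\ge\Lambda$ and $|t_l|\le2^P$ for $l\in T$. The sums*

$$\sum_{l\ne k}\frac{t_l}{x_k-x_l},\qquad \sum_{l\ne k}t_l\log|x_k-x_l|,\qquad k\in T,$$

*can be computed with error at most $2^{-P}$ in $O(mLP)$ operations on numbers of $O(P)$ bits.*

*Proof.* Assign the pair $(k,l)$ to the first dyadic level at which the intervals containing $x_k$ and $x_l$ are neither equal nor adjacent. This level is at most $L+1$. For given $k$ and level, there are at most three possibilities for the interval $I\ni x_l$.

If $c$ is the centre of $I$, then $|x_l-c|\le|I|/2$ and $|x_k-c|\ge3|I|/2$. Hence $O(P)$ terms of the Taylor series in $(x_l-c)/(x_k-c)$ suffice. For each occupied $I$ form the moments $\sum_{x_l\in I}t_l((x_l-c)/|I|)^i$, and combine them with the powers of $|I|/(x_k-c)$. This costs $O(mP)$ per level. All these powers have modulus at most one, so rounding errors are amplified by at most $2^{O(P)}$. ∎

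### 2.2 The logarithmic energy and a dyadic energy

For $t\in\mathbb R^T$ and an interval $I$, write $t(I)=\sum_{x_k\in I}t_k$. Define symmetric matrices $A$ and $D$ by

$$A_{kl}=\log\frac1{|x_k-x_l|}\quad(k\ne l),\qquad A_{kk}=1+\log\frac4\delta,\qquad t^\top Dt=\sum_I t(I)^2.$$

The last sum runs over the dyadic intervals with $\delta\le|I|\le1$. An interval of length $\delta$ contains at most one node, so the eigenvalues of $D$ lie in $[1,(L+1)m]$.

The next lemma is a version, for point charges, of the comparison between the $H^{-1/2}$ norm and the Haar multilevel norm (Oswald, 1998). The representation (2.1) of the logarithm is familiar from the theory of multifractal processes (Bacry & Muzy, 2003).

**Lemma 2.2.** *We have* $\ \dfrac{D}{90(L+1)^2}\preceq A\preceq200(L+1)D$.

*Proof.* Let $\Phi(y)=t((-\infty,y))$ and

$$e(r)=\frac1r\int_{\mathbb R}\bigl(\Phi(y+r)-\Phi(y)\bigr)^2dy=\sum_{k,l}t_kt_l\Bigl(1-\frac{|x_k-x_l|}{r}\Bigr)_+ .$$

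Integrating term by term gives

$$t^\top At=e(1)+\int_{\delta/4}^1e(r)\,\frac{dr}r.\tag{2.1}$$

*Upper bound.* Let $\delta/4\le r\le1$. Each endpoint of $[y,y+r)$ can be moved by at most $\delta$ to a point of $\delta\mathbb Z$ without changing the nodes that the interval contains. The new interval has length at most $\min(9r,2)$. Split it into maximal dyadic intervals of length at most one. There are at most two of each length.

A given $I$ is used only if $y$ or $y+r$ is within $2|I|$ of $I$, and such $y$ have measure at most $10|I|$. By the Cauchy–Schwarz inequality,

$$e(r)\le 20(L+1)\sum_{|I|\le9r}\frac{|I|}{r}\,t(I)^2 .$$

Substitution in (2.1) gives the upper bound.

*Lower bound.* Put $e_j=e(2^{-j})$, so that $e_L=\|t\|^2$. Let $\Phi_j(a)$ be the mean of $\Phi$ over $[a,a+2^{-j})$, and let $\Delta_j(a)=\Phi_j(a+2^{-j})-\Phi_j(a)$. Then

$$\sum_{a\in2^{-j}\mathbb Z}\Delta_j(a)^2\le e_j,\qquad \Phi_{j-1}-\Phi_j=\tfrac12\Delta_j,\qquad\sum_{a\in\delta\mathbb Z}\bigl(\Phi(a)-\Phi_L(a)\bigr)^2\le e_L .$$

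The first relation is Jensen's inequality. The third holds because $[a,a+\delta)$ contains at most one node.

It follows that $\Phi-\Phi_j$ has norm at most $\sqrt{e_L}+\frac12\sum_{i=j+1}^L\sqrt{e_i}$ in $\ell^2(2^{-j}\mathbb Z)$. Now $t([a,a+2^{-j}))$ is $\Delta_j(a)$ plus a difference of two values of $\Phi-\Phi_j$. Therefore

$$\Bigl(\sum_{|I|=2^{-j}}t(I)^2\Bigr)^{1/2}\le3\sum_{i=0}^L\sqrt{e_i},\qquad\text{and so}\qquad t^\top Dt\le9(L+1)^2\sum_{i=0}^Le_i .$$

Finally, the triangle inequality gives $re(r)\le2se(s)+2(r-s)e(r-s)$. Averaging over $r/4\le s\le3r/4$ yields $e(r)\le5\int_{r/4}^re(s)\,ds/s$. We sum this over $r=2^{-i}$. Almost every $s$ is counted at most twice, so $\sum_ie_i\le10\,t^\top At$. ∎

### 2.3 Computing the equilibrium charges

Let $1\le n<m$, and let $\varphi\in\mathbb R^T$ have entries of size $2^{O(\Lambda)}$. Denote by $t^*$ the minimizer of

$$\tfrac12t^\top At-\varphi^\top t\quad\text{over}\quad\Omega=\Bigl\{t\in[0,1]^T:\ \sum_kt_k=n\Bigr\}.\tag{2.2}$$

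This is a finite form of the constrained equilibrium problem that governs the zeros of discrete orthogonal polynomials (Rakhmanov, 1996; Dragnev & Saff, 1997). With $D$ in place of $A$ it becomes an allocation problem on a tree, which can be solved directly (compare Hochbaum & Hong, 1995). We use that problem as a preconditioner. Chen et al. (2021) precondition constrained problems on graphs in a similar spirit.

**Lemma 2.3.** *A vector $\tilde t$ with $\|\tilde t-t^*\|_\infty\le1/(8m)$ can be computed in $O(m\Lambda^6)$ operations on numbers of $O(\Lambda)$ bits.*

*Proof.* Put $B=200(L+1)D$ and $\chi=18000(L+1)^3$, so that $B/\chi\preceq A\preceq B$. Consider the map that sends $t$ to the projection of $t-B^{-1}(At-\varphi)$ onto $\Omega$ in the $B$-norm. It fixes $t^*$, and it contracts the $B$-norm on $\mathbb R^T$ by the factor $1-1/\chi$.

Starting from zero, $O(L^4)$ iterations therefore suffice. An error of $B$-norm $\xi$ in each iteration contributes at most $\chi\xi$ in total. It remains to perform one iteration, with error $2^{-C\Lambda}$ for any fixed $C$, in $O(m\Lambda^2)$ operations.

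The next iterate is the minimizer over $y\in\Omega$ of

$$\tfrac12y^\top Dy+g^\top y,\qquad g=\frac{At-\varphi}{200(L+1)}-Dt.$$

The vector $g$ is obtained from Lemma 2.1 and two passes through the tree of occupied dyadic intervals. The minimizer is a 1-Lipschitz function of $g$, because the eigenvalues of $D$ are at least one. It is characterized by $\sum_k y_k=n$ together with

$$y_k=\operatorname{clip}\Bigl(\lambda-g_k-\sum_{I\ni x_k,\ |I|>\delta}y(I)\Bigr)\tag{2.3}$$

for some $\lambda$, where clip is the projection onto $[0,1]$.

*Exact solution.* For the interval of length $\delta$ containing $x_k$, put $\rho_I(\lambda)=\operatorname{clip}(\lambda-g_k)$. For a longer occupied interval, let $\sigma_I$ be the sum of the functions $\rho$ of its occupied halves, and let $\rho_I(\lambda)$ be the unique solution $s$ of $s=\sigma_I(\lambda-s)$.

The graph of $\rho_I$ is the image of the graph of $\sigma_I$ under the shear $(\mu,s)\mapsto(\mu+s,s)$. Thus $\rho_I(\lambda)$ and $\lambda-\rho_I(\lambda)$ are nondecreasing and 1-Lipschitz. They are piecewise linear, with at most two breakpoints per node in $I$. Merging sorted lists of breakpoints constructs all the $\rho_I$ in $O(mL)$ operations.

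Now solve $\rho_{[0,1)}(\lambda)=n$ and descend the tree. An interval that receives $\lambda_I$ passes $\lambda_I-\rho_I(\lambda_I)$ to its halves. The values $y_k=\rho_I(\lambda_I)$ at the bottom satisfy (2.3) and have sum $n$.

*Rounding errors.* Keep $g$ and all breakpoints on a grid of spacing $\tau$, and round the values of each $\sigma_I$ at its breakpoints down to that grid. This preserves monotonicity, and the shear is then exact. The shear does not increase uniform errors: if $s=\sigma(\lambda-s)$ exceeds $\tilde s=\tilde\sigma(\lambda-\tilde s)$, then

$$s-\tilde s\le\sigma(\lambda-\tilde s)-\tilde\sigma(\lambda-\tilde s),$$

and the other case is symmetric. So each $\rho_I$ has error $O(mL\tau)$.

The computed root value $\lambda$ is therefore exact for a total charge $n'=n+O(mL\tau)$. The descent returns the corresponding solution of (2.3) with error $O(mL^2\tau)$ in each entry. Every $y_k$ is nondecreasing in $\lambda$, so the solutions for $n$ and $n'$ differ by $|n-n'|$ in the 1-norm. Hence $\tau=2^{-O(\Lambda)}$ suffices. ∎

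### 2.4 The grid as a perturbation of the equilibrium charges

**Proposition 2.4.** *There is a set $S\subset T$ with $|S|=n$ for which the numbers*

$$u_k=\varphi_k+\sum_{s\in S,\ s\ne k}\log|x_k-x_s|$$

*satisfy*

$$u_k-u_s\le8\log(1/\delta)+6,\qquad s\in S,\quad k\in T\setminus S.\tag{2.4}$$

*Such a set can be found in $O(m\Lambda^6)$ operations on numbers of $O(\Lambda)$ bits, given the $\varphi_k$ to within $1/2$.*

*Proof.* Apply Lemma 2.3 to the given approximation $\tilde\varphi$, and put $\psi=\tilde\varphi-At^*$. The optimality conditions for (2.2) provide a $\lambda$ such that

$$t_k^*>0\ \Rightarrow\ \psi_k\ge\lambda,\qquad t_k^*<1\ \Rightarrow\ \psi_k\le\lambda.\tag{2.5}$$

Replace $\tilde t_k$ by $0$ if it is at most $1/(8m)$, and by $1$ if it is at least $1-1/(8m)$. The resulting vector $\hat t$ satisfies $\|\hat t-t^*\|_1\le1/4$. It agrees with $t^*$ wherever $t^*$ equals $0$ or $1$.

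Number the nodes of $T$ from left to right by $1,\dots,m$, and set

$$h_k=\Bigl\lfloor\tfrac12+\sum_{l\le k}\hat t_l\Bigr\rfloor,\qquad S=\{k:h_k=h_{k-1}+1\}.$$

Since $h_0=0$ and $h_m=n$, we have $|S|=n$. Moreover $t_s^*>0$ for $s\in S$, and $t^*_k<1$ for $k\notin S$.

The sum of $\mathbf 1_S-t^*$ over any run of consecutive indices has modulus at most $3/2$. On each side of $k$, the numbers $\log(1/|x_k-x_l|)$ decrease away from $k$ and lie in $[0,\log(1/\delta)]$. Summation by parts on each side gives

$$|u_k-\psi_k|\le\tfrac12+3\log(1/\delta)+A_{kk}\le4\log(1/\delta)+3.$$

Together with (2.5) this proves (2.4). ∎

To interpret (2.4), let $v\in\mathbb R^T$ have nonzero entries and take $\varphi_k=\log|v_k|$. Write $S'=T\setminus S$ and $\omega_S(x)=\prod_{s\in S}(x-x_s)$. For polynomials $p$ of degree less than $n$, Lagrange's formula reads

$$v_kp(x_k)=\sum_{s\in S}C_{ks}\,v_sp(x_s),\qquad C_{ks}=\frac{\alpha_k\beta_s}{x_k-x_s},\qquad k\in S',\tag{2.6}$$

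where

$$\alpha_k=e^{-\mu}v_k\omega_S(x_k)=\pm e^{u_k-\mu},\qquad\beta_s=\frac{e^{\mu}}{v_s\omega_S'(x_s)}=\pm e^{\mu-u_s}.$$

We choose $\mu$ within $1$ of $\min_{s\in S}u_s$. Then $|\beta_s|\le e$ and $|\alpha_k|\le e^7\delta^{-8}$. Extend $\alpha$ and $\beta$ by zero to $T$, list $S$ before $S'$, and put

$$E=\begin{pmatrix}I&0\\C&I\end{pmatrix}.$$

There is then a number $K=2^{O(L)}$, **independent of $T$, $n$ and $v$**, such that

$$\|\alpha\|,\ \|\beta\|,\ \|E\|,\ \|E^{-1}\|\le K/2.\tag{2.7}$$

As a first consequence, the problem in Theorem 1.1 is well conditioned.

**Corollary 2.5.** *There is an absolute constant $c$ with the following property. If real data $x_k$ and $\log w_k$ change by at most $\xi\le2^{-cL}$, then $Q$, $a_n$ and $\log b_n$ change by at most $2^{cL}\xi$.*

*Proof.* The existence statement in Proposition 2.4 holds for real data, on taking $\tilde t=t^*$. Apply it to all the nodes with $v_k=\sqrt{w_k}$. The first $n$ columns of $Q$ span the range of $\binom IC$.

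Keep $S$ fixed and perturb the data. Each $C_{ks}$ keeps its sign and changes by a relative amount $O(N\xi/\delta)$. By (2.7), the orthogonal projector $\Pi_n$ onto this range changes by $2^{O(L)}\xi$. The column $q_n$ of $Q$ satisfies $q_nq_n^\top=\Pi_{n+1}-\Pi_n$ and depends continuously on the data. So it also changes by $2^{O(L)}\xi$, as does $a_n=q_n^\top Xq_n$.

Finally, $b_n^2=Z_{n+1}Z_{n-1}/Z_n^2$, where the Hankel determinant $Z_n$ equals $\sum_{|S|=n}\prod_{s\in S}w_s\prod_{s<s'\in S}(x_s-x_{s'})^2$. Every term is positive and changes by a relative amount $O(N^2\xi/\delta)$. ∎

## 3. Cauchy-like matrices

Let $U,V\in\mathbb R^{T\times r}$, where $r\le L$, and let $z\in\mathbb R^T$. Exactly one symmetric matrix $G$ satisfies

$$[X,G]=UV^\top-VU^\top,\qquad G\mathbf 1=z.$$

Indeed, the first equation fixes the off-diagonal entries and the second fixes the diagonal. We call $(U,V,z)$ a *description* of $G$ of length $r$. Every triple describes some symmetric matrix, so rounding a description does not destroy the structure.

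Suppose that the entries of the description are at most $2^P$ in modulus, where $P\ge\Lambda$ is an integer. We use two facts.

* Changing these entries by at most $\xi\le1$ changes $G$ by at most $2^{O(P)}\xi$.
* If $\|y\|_\infty\le2^P$, then $Gy$ can be computed with error $2^{-P}$ in $O((r+1)mLP)$ operations. To do so, apply the off-diagonal part to $y$ and to $\mathbf 1$ by Lemma 2.1.

The algebra of such matrices is classical, as is their inversion by continuation in a shift (see Pan, 2001). We need the following finite-precision statement.

**Lemma 3.1.** *Suppose also that $2^{-P}I\preceq G\preceq2^PI$. A description of length $r$ of a matrix $Z$ with $\|Z-G^{-1}\|\le2^{-P}$ can be computed in $O((r+1)^2mLP^3)$ operations on numbers of $O(P)$ bits.*

*Proof.* Put $H_j=G+2^{P-j}I$ for $0\le j\le2P$, and $H_{2P+1}=G$. Then $H_{j+1}\preceq H_j\preceq2H_{j+1}$. Since $[X,H_j^{-1}]=-H_j^{-1}[X,G]H_j^{-1}$, the matrix $H_j^{-1}$ has the description

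$$(H_j^{-1}V,\ H_j^{-1}U,\ H_j^{-1}\mathbf 1).\tag{3.1}$$

Its entries are $2^{O(P)}$, uniformly in $j$.

Suppose that we have a description of some $Z$ with $\frac13H_j^{-1}\preceq Z\preceq\frac43H_j^{-1}$. For $j=0$ we can take $Z=2^{-P-1}I$. The iteration $y\leftarrow y+Z(b-H_jy)$ contracts the error in the $H_j$-norm by the factor $2/3$, so its rounding errors sum geometrically. Hence $O(P)$ iterations, for each of $2r+1$ right-hand sides, give (3.1) with error $2^{-CP}$ for any fixed $C$.

For large enough $C$, the result describes a matrix $Z'$ with $\|Z'-H_j^{-1}\|\le2^{-P-3}$. Thus $\frac34H_j^{-1}\preceq Z'\preceq\frac54H_j^{-1}$, and $Z'$ satisfies the hypothesis for $j+1$. In particular, errors do not accumulate from one shift to the next. There are $O(P)$ shifts, which gives the stated cost. ∎

## 4. The discrete orthogonal polynomial transform

The construction has two stages. The first produces a Newton basis whose condition number is $2^{O(L\log N)}$, whatever the weights. The second orthogonalizes it. We set

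$$d=\lceil\log_2N\rceil,\qquad\kappa=(2K^2)^d,\qquad\eta=\frac{\varepsilon}{100N^2}.$$

### 4.1 A Newton basis adapted to the weights

We build a binary tree of index sets $T$, each carrying a vector $v^{(T)}$. The root contains all the indices and carries $v_k=\sqrt{w_k}$. If $|T|>1$, apply Proposition 2.4 with $\varphi=\log|v^{(T)}|$ and $n=\lfloor|T|/2\rfloor$. The left child is $S$, the right child is $S'$, and

$$v^{(S)}_s=v^{(T)}_s,\qquad v^{(S')}_k=v^{(T)}_k\,\omega_S(x_k).$$

The tree has depth $d$. Let $E_T$ be the matrix $E$ of this split.

From now on we number the nodes in the order of the leaves, which only permutes the rows of $Q$. Leaf $n$ then carries the number

$$\nu_n=\sqrt{w_n}\prod_{j<n}(x_n-x_j).$$

Define $M_T=\operatorname{sign}\nu_n$ at leaf $n$, and $M_T=E_T\operatorname{diag}(M_S,M_{S'})$ elsewhere. Let $M$ be the matrix at the root.

**Lemma 4.1.** *We have $\|M^{\pm1}\|\le K^d$ and $M=QR$, where $R$ is upper triangular with $R_{nn}=\gamma_n/|\nu_n|$. Here $\gamma_n$ is the norm of the monic orthogonal polynomial of degree $n$.*

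*Proof.* The bound follows from (2.7). Write $vp$ for the vector with entries $v_kp(x_k)$. By (2.6),

$$E_T\binom{v^{(S)}p}{0}=v^{(T)}p\quad(\deg p<|S|),\qquad E_T\binom0{v^{(S')}p}=v^{(T)}\omega_Sp\quad(\text{all }p).$$

Induction up the tree gives

$$M_{kn}=\frac{\sqrt{w_k}}{|\nu_n|}\prod_{j<n}(x_k-x_j).$$

Expanding the monic polynomial $\prod_{j<n}(x-x_j)$ in $p_0,\dots,p_n$ proves the rest. ∎

We store only the signs and the logarithms of the moduli of the entries of $v^{(T)}$. The signs are found by counting. The logarithms have size $2^{O(\Lambda)}$ and are updated by Lemma 2.1, so their errors merely add along a branch.

Let $\tilde\alpha$ and $\tilde\beta$ be the computed fixed-point values of $\alpha$ and $\beta$. They define exact matrices $\tilde E_T$, $\tilde M_T$ and $\tilde M$ by the same formulas as before. With $O(\L\!\!\!\phantom{.}\Lambda d)$ bits we can arrange that

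$$\|\tilde\alpha\|,\ \|\tilde\beta\|,\ \|\tilde E_T^{\pm1}\|\le K,\qquad\|M-\tilde M\|\le dK^{d-1}\max_T\|E_T-\tilde E_T\|\le\frac{\eta}{2K^d}.\tag{4.1}$$

This stage costs $O(N\Lambda^6d)$ operations.

**Remark 4.2.** The usual choice for Newton interpolation is the greedy Leja ordering (Reichel, 1990; Bos et al., 2010). It bounds the entries of $M$, but we know of no comparable bound on $M^{-1}$ for arbitrary nodes and weights. Recursive halving controls both.

### 4.2 Orthogonalizing the basis

We next perform a block Gram–Schmidt process down the tree. It uses the fact that Schur complements inherit displacement structure, as in Bitmead & Anderson (1980). Every matrix involved is Cauchy-like on a *subset of the original nodes*, so the separation $\delta$ is never lost.

A set $T$ at depth $i$ receives a description $(U,V,z)$, of length $i$, of a positive definite Gram matrix $G_T$. At the root $G_T=I$. Put $H=\tilde E_T^\top G_T\tilde E_T$, partitioned according to $(S,S')$, and let

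$$\Sigma=H_{22}-H_{21}H_{11}^{-1}H_{12},\qquad U'=(U\ \ G_T\tilde\alpha),\qquad V'=(V\ \ \tilde\beta).$$

We have $[X,\tilde E_T]=\tilde\alpha\tilde\beta^\top$ and $\tilde E_T^\top\tilde\beta=\tilde\beta$. The product rule for commutators therefore gives

$$[X,H]=\tilde E_T^\top(U'V'^\top-V'U'^\top)\tilde E_T.\tag{4.2}$$

Now let

$$F=\begin{pmatrix}I&-H_{11}^{-1}H_{12}\\0&I\end{pmatrix},\qquad Y^\circ=\tilde E_TF,\qquad\text{so that}\quad Y^{\circ\top}G_TY^\circ=\operatorname{diag}(H_{11},\Sigma).$$

The matrix $F^{-1}XF-X$ is strictly block upper triangular. Hence the diagonal blocks of $F^\top[X,H]F$ are $[X,H_{11}]$ and $[X,\Sigma]$. By (4.2), the rows in $S$ and the rows in $S'$ of

$$\bigl(Y^{\circ\top}U',\ \ Y^{\circ\top}V',\ \ Y^{\circ\top}G_TY^\circ\mathbf 1\bigr)\tag{4.3}$$

describe $H_{11}$ and $\Sigma$, respectively. This leads to the following three steps at each $T$ that is not a leaf.

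1. Compute a description of $H_{11}$ from (4.2) and the product $H_{11}\mathbf 1$.
2. Use Lemma 3.1 to obtain a description of $Z\approx H_{11}^{-1}$. Define
$$Y_T=\tilde E_T\begin{pmatrix}I&-ZH_{12}\\0&I\end{pmatrix}.$$
3. Evaluate (4.3) with $Y_T$ in place of $Y^\circ$. Define $G_S$ and $G_{S'}$ to be the matrices described by the rounded results.

Both $G_T$ and $Y_T$ are exact matrices determined by stored numbers. Neither is formed explicitly. A product with $Y_T$ or $Y_T^\top$ takes $O(d)$ applications of Lemma 2.1.

**Lemma 4.3.** *These steps can be carried out in $O(|T|\Lambda^4d^5)$ operations at each $T$, on numbers of $O(\Lambda d)$ bits, in such a way that*

$$(2K^2)^{-i}I\preceq G_T\preceq(2K^2)^iI\qquad\text{for }T\text{ at depth }i,\tag{4.4}$$

*and, unless $T$ is a leaf,*

$$(1-\eta)\operatorname{diag}(G_S,G_{S'})\preceq Y_T^\top G_TY_T\preceq(1+\eta)\operatorname{diag}(G_S,G_{S'}).\tag{4.5}$$

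*Proof.* We use induction on the depth. We also require that every column in step 3 is computed with error at most one. Assume (4.4) at $T$, and all the assertions at its proper ancestors.

We first bound the description of $G_T$ independently of the depth. For an ancestor $T_0$, let $Y_{T_0,T}$ be the product of the block columns of the matrices $Y$ along the path from $T_0$ to $T$. By (4.5),

$$Y_{T_0,T}^\top G_{T_0}Y_{T_0,T}\preceq(1+\eta)^dG_T\preceq2G_T,$$

and then (4.4) gives

$$\|Y_{T_0,T}\|\le2\kappa.\tag{4.6}$$

Each column of $U$ or $V$ was created at some ancestor $T_0$, with norm at most $\kappa K$. It has since been multiplied by $Y_{T_0,T}^\top$. It has also acquired at most $d$ errors of norm at most one, each multiplied by a matrix of the same kind. Its norm is therefore at most $2\kappa(\kappa K+d)$. In addition, $\|z\|\le\kappa\sqrt N$. These bounds, as well as $\kappa$ and $1/\eta$, are at most $2^P$ for a single $P=O(\Lambda d)$ that serves for all $T$.

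By (4.1) and (4.4), the eigenvalues of $H$ lie in

$$\bigl[\,2(2K^2)^{-i-1},\ \tfrac12(2K^2)^{i+1}\bigr].$$

So do those of its principal submatrix $H_{11}$ and its Schur complement $\Sigma$. Steps 1–3 compose a fixed number of products, inversions and passages from a description to its matrix. All the factors and inverses have norm $2^{O(P)}$, so an error in any one of them is amplified by at most $2^{O(P)}$.

We now use Lemmas 2.1 and 3.1 with a sufficiently large fixed multiple of $P$. This makes the column errors at most one and gives

$$\|G_S-H_{11}\|,\quad\|G_{S'}-\Sigma\|,\quad\|Y_T^\top G_TY_T-\operatorname{diag}(H_{11},\Sigma)\|\ \le\ \frac\eta{2\kappa}.$$

The first two bounds imply (4.4) for the children. In particular $G_S,G_{S'}\succeq\kappa^{-1}I$, and (4.5) follows. The cost is dominated by Lemma 3.1 and is $O(d^2|T|LP^3)$. ∎

The sets at any one depth are disjoint. This stage therefore costs $O(N\Lambda^4d^6)=O(N\Lambda^{10})$ operations.

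### 4.3 Accuracy of the transform

At leaf $n$, the matrix $G_T$ is a positive number $g_n$. Define

$$\tilde Q_T=\frac{\operatorname{sign}\nu_n}{\sqrt{g_n}}\ \text{ at leaf }n,\qquad\tilde Q_T=Y_T\operatorname{diag}(\tilde Q_S,\tilde Q_{S'})\ \text{ elsewhere},\tag{4.7}$$

and let $\tilde Q$ be the matrix at the root.

**Lemma 4.4.** *We have $\|\tilde Q-Q\|\le\varepsilon/6$, and for every $n$,*

$$\Bigl|\frac{\gamma_n}{|\nu_n|\sqrt{g_n}}-1\Bigr|\le\frac\varepsilon6 .$$

*Proof.* Applying (4.5) from the leaves to the root gives

$$(1-\eta)^dI\preceq\tilde Q_T^\top G_T\tilde Q_T\preceq(1+\eta)^dI.\tag{4.8}$$

In particular, $\|\tilde Q^\top\tilde Q-I\|\le2d\eta$.

Each $Y_T$ is $\tilde E_T$ times a block upper triangular matrix with identity diagonal blocks. By induction, $\tilde Q=\tilde M\Theta$, where $\Theta$ is upper triangular and $\Theta_{nn}=g_n^{-1/2}$. Moreover,

$$\|\Theta\|\le\|\tilde M^{-1}\|\,\|\tilde Q\|\le2K^d.$$

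Put $\Gamma=R\Theta$, which is upper triangular with positive diagonal. Lemma 4.1 and (4.1) give

$$\|Q\Gamma-\tilde Q\|=\|(M-\tilde M)\Theta\|\le\eta.$$

Consequently $\|\Gamma^\top\Gamma-I\|\le7d\eta$ and $\|\Gamma^{-1}\|\le2$.

Now consider the identity

$$\Gamma^\top-\Gamma^{-1}=(\Gamma^\top\Gamma-I)\Gamma^{-1}.$$

Below the diagonal, the left side agrees with $\Gamma^\top$. On the diagonal, $|\Gamma_{nn}-\Gamma_{nn}^{-1}|\ge|\Gamma_{nn}-1|$. Taking Frobenius norms, we obtain $\|\Gamma-I\|_F\le14d\sqrt N\eta$. Both claims follow, since $d\sqrt N\le N^2$ and $\Gamma_{nn}=\gamma_n/(|\nu_n|\sqrt{g_n})$. ∎

To compute the transform, we apply (4.7) to $c$ from the leaves to the root. By (4.8) and (4.4), $\|\tilde Q_T\|\le\sqrt{2\kappa}$, which bounds the vector at each $T$. By (4.6), a rounding error made at $T$ is amplified by at most $2\kappa$. Numbers of $O(\Lambda d)$ bits therefore give $\tilde Qc$ with error at most $\varepsilon/2$.

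There are $d$ levels, with $O(d)$ applications of Lemma 2.1 at each $T$. The cost is thus $O(N\Lambda^2d^3)=O(N\Lambda^5)$.

## 5. The inverse transform and the recurrence coefficients

As in Hale & Townsend (2016), orthogonality reduces the inverse transform to a transpose.

*Proof of Theorem 1.1.* Section 4 gives the data structure and the product $Qc$. For $Q^\top c$, apply the transposed factors in (4.7) from the root to the leaves. The intermediate vectors are bounded by (4.6), and an error made at $T$ is amplified by at most $\|\tilde Q_T\|\le\sqrt{2\kappa}$. The cost and accuracy are as before, which proves (b).

Since $b_n=\gamma_n/\gamma_{n-1}$, Lemma 4.4 shows that

$$\log|\nu_n|-\log|\nu_{n-1}|+\tfrac12\log g_n-\tfrac12\log g_{n-1}$$

is within $\varepsilon/2$ of $\log b_n$. By (1.3), $Q^\top XQ$ is the tridiagonal matrix of recurrence coefficients. Hence $b_n\le1$, and

$$a_n=(Q^\top XQ\mathbf 1)_n-b_n-b_{n+1}.$$

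One transform and one inverse transform therefore give every $a_n$. To obtain them with error $\varepsilon$, run the algorithm with tolerance $\varepsilon/(20N)$. This changes $\Lambda$ by at most a constant factor, and proves (a). ∎

### 5.1 Least-squares approximation

Let $1\le n<N$, and let data $y_k$ satisfy $\sum_kw_ky_k^2\le1$. Denote by $f$ the polynomial of degree less than $n$ that minimizes $\sum_kw_k(f(x_k)-y_k)^2$. Put

$$\mathcal K_n(x)=\sum_{j<n}p_j(x)^2.$$

The map from the vector $(\sqrt{w_k}y_k)$ to $f(x)$ has norm exactly $\mathcal K_n(x)^{1/2}$. This is therefore the natural scale for errors away from the nodes.

**Corollary 5.1.** *Given the numbers $\sqrt{w_k}y_k$, the following can be computed in $O(N\Lambda^{10})$ operations on numbers of $O(\Lambda\log N)$ bits.*

*(a) The coefficients of $f$ in the basis $p_0,\dots,p_{n-1}$ and the vector $(\sqrt{w_k}f(x_k))$, each with 2-norm error at most $\varepsilon$.*

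*(b) Floating-point values of $f$ at up to $N$ further points $x\in[0,1)$, with errors at most $\varepsilon\,\mathcal K_n(x)^{1/2}$, provided that these points are at least $\delta$ from one another and from the nodes.*

*Proof.* For (a), apply $Q^\top$, keep the first $n$ entries, and apply $Q$.

For (b), apply Proposition 2.4 to all the nodes, with $v_k=\sqrt{w_k}$ and $|S|=n$. Lagrange's formula gives

$$f(x)=e^{-\mu}\omega_S(x)\sum_{s\in S}\frac{\beta_s\,v_sf(x_s)}{x-x_s}.$$

The polynomial $e^{-\mu}\omega_S(x)\beta_s/(x-x_s)$ has degree $n-1$, and its weighted values at the nodes form a column of $E$. Its modulus at $x$ is therefore at most $K\,\mathcal K_n(x)^{1/2}$. Choose $s$ to minimize $u_s$, so that $|\beta_s|\ge1/e$. Then

$$e^{-\mu}|\omega_S(x)|\le eK\,\mathcal K_n(x)^{1/2}.$$

The sum in Lagrange's formula has size $2^{O(L)}$. It therefore suffices to compute this sum, and the logarithm of the modulus of the prefactor, with absolute error $2^{-O(L)}\varepsilon$. Lemma 2.1 does both, once (a) has been run with tolerance $2^{-O(L)}\varepsilon$. The sign of the prefactor is found by counting. ∎

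## Conclusion

Every discrete orthogonal polynomial transform with distinct real nodes and positive weights can be set up and applied in $N\Lambda^{O(1)}$ bit operations. The quantity $\Lambda$ depends logarithmically on the node separation and the accuracy, and doubly logarithmically on the weights. The same bound holds for reconstructing a Jacobi matrix from its eigenvalues and weights, and for polynomial least squares of any degree. The main ingredient is Proposition 2.4, which finds in nearly linear time a grid whose weighted interpolation matrix has norm $\delta^{-O(1)}$.

For the Legendre and other classical weights the specialized algorithms remain much faster. It is open whether the general problem can be solved in nearly linear time with numbers of $O(\Lambda)$ bits, and whether some version of this algorithm is competitive in double precision.

## References

Alpert, B. K. & Rokhlin, V. (1991) A fast algorithm for the evaluation of Legendre expansions. *SIAM J. Sci. Stat. Comput.*, 12, 158–179.

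Bacry, E. & Muzy, J. F. (2003) Log-infinitely divisible multifractal processes. *Comm. Math. Phys.*, 236, 449–475.

Ballew, C. & Trogdon, T. (2024) A Riemann–Hilbert approach to computing the inverse spectral map for measures supported on disjoint intervals. *Stud. Appl. Math.*, 152.

Beckermann, B. (2000) The condition number of real Vandermonde, Krylov and positive definite Hankel matrices. *Numer. Math.*, 85, 553–577.

Bitmead, R. R. & Anderson, B. D. O. (1980) Asymptotically fast solution of Toeplitz and related systems of linear equations. *Linear Algebra Appl.*, 34, 103–116.

Bos, L., De Marchi, S., Sommariva, A. & Vianello, M. (2010) Computing multivariate Fekete and Leja points by numerical linear algebra. *SIAM J. Numer. Anal.*, 48, 1984–1999.

Bremer, J. & Yang, H. (2018) Fast algorithms for Jacobi expansions via nonoscillatory phase functions. arXiv:1803.03889.

Brent, R. P., Gustavson, F. G. & Yun, D. Y. Y. (1980) Fast solution of Toeplitz systems of equations and computation of Padé approximants. *J. Algorithms*, 1, 259–295.

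Brubeck, P. D., Nakatsukasa, Y. & Trefethen, L. N. (2021) Vandermonde with Arnoldi. *SIAM Rev.*, 63, 405–415.

Chen, L., Peng, R. & Wang, D. (2021) $\ell_2$-norm flow diffusion in near-linear time. *Proc. 62nd IEEE Symposium on Foundations of Computer Science*.

de Boor, C. & Golub, G. H. (1978) The numerically stable reconstruction of a Jacobi matrix from spectral data. *Linear Algebra Appl.*, 21, 245–260.

Demmel, J., Dumitriu, I. & Holtz, O. (2007) Fast linear algebra is stable. *Numer. Math.*, 108, 59–91.

Dragnev, P. D. & Saff, E. B. (1997) Constrained energy problems with applications to orthogonal polynomials of a discrete variable. *J. Anal. Math.*, 72, 223–259.

Driscoll, J. R., Healy, D. M. & Rockmore, D. N. (1997) Fast discrete polynomial transforms with applications to data analysis for distance transitive graphs. *SIAM J. Comput.*, 26, 1066–1099.

Gautschi, W. (2004) *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press.

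Gragg, W. B. & Harrod, W. J. (1984) The numerically stable reconstruction of Jacobi matrices from spectral data. *Numer. Math.*, 44, 317–335.

Greengard, L. & Rokhlin, V. (1987) A fast algorithm for particle simulations. *J. Comput. Phys.*, 73, 325–348.

Gu, M. & Eisenstat, S. C. (1995) A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. *SIAM J. Matrix Anal. Appl.*, 16, 172–191.

Gumerov, K., Rigg, S. & Slevinsky, R. M. (2024) Fast measure modification of orthogonal polynomials via matrices with displacement structure. Preprint.

Hale, N. & Townsend, A. (2016) A fast FFT-based discrete Legendre transform. *IMA J. Numer. Anal.*, 36, 1670–1684. arXiv:1505.00354.

Hochbaum, D. S. & Hong, S.-P. (1995) About strongly polynomial time algorithms for quadratic optimization over submodular constraints. *Math. Programming*, 69, 269–309.

Oswald, P. (1998) Multilevel norms for $H^{-1/2}$. *Computing*, 61, 235–255.

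Pan, V. Y. (2001) *Structured Matrices and Polynomials: Unified Superfast Algorithms*. Birkhäuser.

Potts, D., Steidl, G. & Tasche, M. (1998) Fast algorithms for discrete polynomial transforms. *Math. Comp.*, 67, 1577–1590.

Rakhmanov, E. A. (1996) Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.*, 187, 1213–1228.

Reichel, L. (1990) Newton interpolation at Leja points. *BIT*, 30, 332–346.

Townsend, A., Trogdon, T. & Olver, S. (2016) Fast computation of Gauss quadrature nodes and weights on the whole real line. *IMA J. Numer. Anal.*, 36, 337–358.

Townsend, A., Webb, M. & Olver, S. (2018) Fast polynomial transforms based on Toeplitz and Hankel matrices. *Math. Comp.*, 87, 1913–1934.

Tygert, M. (2010) Recurrence relations and fast algorithms. *Appl. Comput. Harmon. Anal.*, 28, 121–128.
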